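# Modular Ambiguity Sets and the Worst-Case Optimality of the Infimal Convolution Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambiguity sets are often assembled from many small pieces of distributional information. Overlaps between the pieces destroy the nesting condition of Wiesemann, Kuhn and Sim, who propose an infimal convolution bound for this case. We ask whether a better tractable bound exists. We consider convex piecewise affine losses, polytope supports, linear mean constraints, and pieces that confine the law of an affine image of the random vector to a closed convex family of distributions on a box. We show that the bound, with all coefficients of the loss split freely, replaces each family by its mean-preserving contractions. We then prove that any gap which the bound leaves on one instance is NP-hard to narrow on larger instances built from the same families. Thus, unless P = NP, no polynomial-time bound has a better worst-case guarantee, whichever families are allowed. Under the same assumption, a polyhedral family can be used repeatedly without loss of tractability if and only if it can be lifted to a single confidence set. For centered instances with power-law tail bounds on linear forms, we determine the exact approximation threshold. For tails of order $t^{-2}$ it is approximately $1.353$.

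**Keywords.** Distributionally robust optimization, infimal convolution, convex order, hardness of approximation.

## 1 Introduction

Distributionally robust optimization protects a decision $x$ against all distributions in an ambiguity set $\mathcal P$ through constraints of the form

$$\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[v(x,\tilde z)]\le w. \tag{1}$$

Wiesemann, Kuhn and Sim [22] describe $\mathcal P$ by mean constraints and by probability bounds for convex confidence sets. They obtain an exact conic reformulation of (1) when any two confidence sets are strictly nested or disjoint. Their lifting theorem shows that upper bounds on convex moments require only one confidence set in a larger space.

This framework is modular. A modeler can combine a median for one quantity, several quantiles for another and a dispersion bound for a third. The combination rarely satisfies the nesting condition, however, even if every piece does. The remedy in [22] is the *infimal convolution bound*, which splits the loss among the pieces and evaluates each share under its own worst case. The bound is shown there to be conservative and to dominate a naïve alternative. Its distance from the true value is not estimated.

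Since the bound never looks at two pieces together, one would expect semidefinite relaxations, cutting planes or a better grouping of the pieces to improve on it. This suggests the following question.

> *Given the kinds of information that a modeler may use, how much of this information can a polynomial-time method exploit?*

In the worst case, the answer is exactly as much as the infimal convolution bound does. Our results concern convex piecewise affine losses and polytope supports. A kind of information, which we call a *type*, may be any closed convex set of distributions on a box. We make four contributions.

1. We show that the infimal convolution bound is itself a worst-case expectation. It arises when every type is replaced by the set of its mean-preserving contractions (Theorem 1).

2. We prove that every gap of this bound is a hardness gap. If some instance has true value $V$ and bound $U>V+\epsilon$, then it is NP-hard to distinguish a value of at least $U$ from a value of at most $V+\epsilon$ on instances with the same types and the same loss (Theorem 2).

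3. We determine how far a type must be enlarged to restore tractability (Theorem 3). This yields a converse of the lifting theorem: unless P = NP, the only polyhedral types that can be combined freely are projections of ambiguity sets with one confidence set.

4. For centered instances, defined in Section 4, with tail bounds $\mathbb P[a_j^\top\tilde z>t]\le t^{-p}$, we prove that the bound is within an explicit factor $1/\gamma_p$ of the true value. The factor depends neither on the dimension nor on the number of tail bounds, and every smaller factor is NP-hard to achieve (Theorem 4).

Infimal convolution bounds were used in robust optimization by Chen and Sim [8] and Goh and Sim [10]. Hardness results are known for several particular ambiguity sets. They cover moment sets [4], one violation of the nesting condition [22, Theorem 2], intersections of Wasserstein balls [18], and fixed marginals combined with losses that have exponentially many pieces [7]. On the positive side, Bertsimas et al. [3] give exact methods for weakly nested sets, and Natarajan et al. [13] exploit submodularity. Tzikas et al. [21] propose approximate methods for constraints on linear projections. We are not aware of an earlier classification of all types, or of an optimality result for the infimal convolution bound. Our lower bounds use general polytope supports and a growing number of pieces, so they do not exclude better bounds for specially structured models.

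Two results in complexity theory are close in spirit. Bodirsky et al. [6] classify the semilinear constraints that can be added to linear programming without causing NP-hardness. There the criterion is essentially convexity, whereas all of our types are convex and many are hard. Raghavendra [15] converts gaps of a semidefinite relaxation for constraint satisfaction into hardness under the Unique Games Conjecture. Our conversion needs only P ≠ NP. It borrows two ideas: the encoding of two-prover strategies as points of a polytope [2, 9], and the combination of linear consistency constraints with a limit theorem for sums of small terms [11].

Section 2 introduces the model and states the main theorem. Section 3 classifies the types, and Section 4 computes approximation thresholds. The proofs of the numbered results are in the appendix.

**Notation.** All distributions have finite means, and $\mathcal L(Y)$ is the law of a random vector $Y$. Sets of distributions carry the weak topology. We write $W$ for the 1-Wasserstein distance induced by $\|\cdot\|_\infty$, and $\Pi_{\tilde z}\mathcal P$ for the set of $\tilde z$-marginals of $\mathcal P$. We set $[q]=\{1,\dots,q\}$, $[y]_+=\max\{y,0\}$ and $\sup\emptyset=-\infty$.

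## 2 Modular Ambiguity Sets

A *model* $M$ specifies an ambiguity set

$$\mathcal P(M)=\Big\{\mathbb P:\ \mathbb P[\tilde z\in\mathcal C]=1,\ \ \mathbb E_{\mathbb P}[A\tilde z]=b,\ \ \mathcal L(T_j\tilde z)\in\mathcal F_j\ \ \forall j\in[J]\Big\}. \tag{2}$$

We impose three conditions throughout.

**(C1)** The set $\mathcal C\subseteq\mathbb R^n$ is a polytope given by inequalities, and each $T_j:\mathbb R^n\to\mathbb R^{d_j}$ is a surjective affine map. These data, as well as $A$ and $b$, are rational.

**(C2)** Each $\mathcal F_j$ is a *type*, that is, a nonempty closed convex set of distributions on a box $[-\rho_j,\rho_j]^{d_j}$ with $\rho_j\in\mathbb N$.

**(C3)** The loss is $v(x,z)=\max_{l\in[L]}\{a_l^\top z+c_l\}$, where $x=(a_l,c_l)_{l\in[L]}$.

A *library* $\Gamma$ is a set of types. A *$\Gamma$-instance* is a pair $(M,x)$ in which $x$ is rational and all types belong to $\Gamma$. The input refers to the types by name. The value of an instance is

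$$V(M,x)=\sup_{\mathbb P\in\mathcal P(M)}\mathbb E_{\mathbb P}[v(x,\tilde z)].$$

We call a type *polyhedral* if it has the form

$$\mathcal F=\big\{\mathcal L(\tilde y):\ (\tilde y,\tilde u)\in\mathcal Z\text{ a.s.},\ \ \mathbb E[G\tilde y+H\tilde u]=g\big\}, \tag{3}$$

where $\mathcal Z$ is a finite union of polytopes and all data are rational. A lower bound on the probability of a polyhedral confidence set fits this form. It is expressed by a binary component of $\tilde u$ that has a prescribed mean and may equal one only on that set. Passing to complements gives upper bounds on the probabilities of open polyhedra.

**Remark 1 (Marginal Information).** We may append the vectors $T_jz$ to $z$ as new coordinates and include their defining equations in $\mathcal C$. All hardness results below therefore hold even if the types constrain only the marginals of disjoint groups of coordinates.

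### 2.1 Equivalent Reformulation of the Infimal Convolution Bound

Let $\mathcal P^0$ be the set of distributions that satisfy the support and mean constraints in (2). For $j\in[J]$, let $\mathcal P^j$ be the set of distributions on $\mathbb R^n$ that satisfy the mean constraints and $\mathcal L(T_j\tilde z)\in\mathcal F_j$. The infimal convolution bound is

$$U(M,x)=\inf\Big\{\sum_{j=0}^J\ \sup_{\mathbb P\in\mathcal P^j}\mathbb E_{\mathbb P}[v(x_j,\tilde z)]\ :\ \sum_{j=0}^Jx_j=x\Big\}. \tag{4}$$

This is bound (7) of [22] when every coefficient of the loss is treated as a decision variable. The weights that appear there cancel because $v$ is positively homogeneous in $x$. If the coefficients depend affinely on a smaller decision vector, then splitting only that vector can only increase the bound.

For a type $\mathcal F$, we define the set of its *mean-preserving contractions* as

$$\mathcal F^\downarrow=\big\{\mathcal L(X):\ X=\mathbb E[Y\mid X]\text{ for some }Y\text{ with }\mathcal L(Y)\in\mathcal F\big\}.$$

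Lemma 1 in the appendix shows that $\mathcal F^\downarrow$ consists of the distributions that obey all upper bounds on convex moments that are valid for $\mathcal F$. In particular, $\mathcal F^\downarrow$ is a type that contains $\mathcal F$. Let $M^\downarrow$ be the model in which each $\mathcal F_j$ is replaced by $\mathcal F_j^\downarrow$.

**Theorem 1 (Equivalent Reformulation).** *If $\mathcal P(M^\downarrow)\ne\emptyset$, then $U(M,x)=V(M^\downarrow,x)$ for all $x$.*

For polyhedral types, the contractions have an explicit description.

**Observation 1.** *If $\mathcal F$ has the form (3), then $\mathcal F^\downarrow$ is obtained by replacing $\mathcal Z$ with its convex hull. For a fixed finite library of polyhedral types, $V(M^\downarrow,x)$ is the value of a linear program of polynomial size.*

### 2.2 Optimality among Conservative Approximations

Our main result states that the information which is lost in passing from $\mathcal F$ to $\mathcal F^\downarrow$ cannot in general be recovered efficiently.

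**Theorem 2 (Every Gap Is Hard).** *Fix an instance $(M,x)$ with $\mathcal P(M)\neq\emptyset$, and fix $\epsilon>0$. There is a polynomial-time algorithm that maps each 3-CNF formula $\varphi$ to a model $M_\varphi$ with the same types as $M$. The random vector of $M_\varphi$ extends $\tilde z$ by components that enter neither the loss nor the mean constraints, and the following statements hold.*

1. *For every $\varphi$, we have $V(M_\varphi,x)\ge V(M,x)$ and $U(M,x)\le U(M_\varphi,x)\le U(M,x)+\epsilon$.*
2. *If $\varphi$ is satisfiable, then $V(M_\varphi,x)\ge U(M,x)$.*
3. *If $\varphi$ is unsatisfiable, then $V(M_\varphi,x)\le V(M,x)+\epsilon$.*

The construction writes each $T_j\tilde z$, up to a small error, as an average of many new random vectors whose laws must lie in $\mathcal F_j$. If $\varphi$ is satisfiable, then the new support lets these vectors differ, and their average can follow any law in $\mathcal F_j^\downarrow$. Otherwise the support forces most of them to be nearly equal to $T_j\tilde z$, whose law must then be close to $\mathcal F_j$. The loss does not depend on $\varphi$, so the hardness comes from the ambiguity set alone.

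**Corollary 1 (Worst-Case Optimality).** *Assume that P ≠ NP. Let $B$ be a polynomial-time computable function with $B\ge V$ on all $\Gamma$-instances. For every $\Gamma$-instance $(M,x)$ with $\mathcal P(M)\ne\emptyset$ and every $\epsilon>0$, there is a $\Gamma$-instance $(M',x)$ such that*

$$|V(M',x)-V(M,x)|\le\epsilon,\qquad |U(M',x)-U(M,x)|\le\epsilon,\qquad B(M',x)\ge U(M,x)-\epsilon .$$

*If NP ≠ coNP, then the same holds for every bound $B\geq V$ for which the statements $B(M,x)\le w$ have certificates that can be checked in polynomial time.*

It is noted in [22] that the best partition of the confidence sets is not known in advance. The last part of Corollary 1 covers the minimum of exponentially many efficiently described and evaluated bounds. Hence, unless NP = coNP, even an optimal choice among tractable partitions does not improve the worst case.

## 3 Limits of Expressiveness

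A modeler who cannot handle a type $\mathcal F$ may settle for a larger type $\mathcal G$. For an $\{\mathcal F\}$-instance $(M,x)$, let $M[\mathcal G]$ be the model with $\mathcal G$ in place of $\mathcal F$. The *$(\mathcal F,\mathcal G)$-problem* asks for a value $B\in\mathbb Q\cup\{-\infty\}$ with

$$V(M,x)\le B\le V(M[\mathcal G],x).$$

The case $\mathcal G=\mathcal F$ is exact evaluation.

**Theorem 3 (Dichotomy).** *Let $\mathcal F\subseteq\mathcal G$ be types on the same box.*

1. *If $\mathcal F^\downarrow\not\subseteq\mathcal G$, then the $(\mathcal F,\mathcal G)$-problem is NP-hard. More precisely, there are a fixed loss and rationals $w_1<w_2$ such that it is NP-hard to distinguish $V(M,x)\ge w_2$ from $V(M[\mathcal G],x)\le w_1$, even if $\mathcal P(M)\ne\emptyset$.*
2. *If $\mathcal F^\downarrow\subseteq\mathcal G$ and $\mathcal F$ is polyhedral, then a linear program of polynomial size solves the problem. For general $\mathcal F$ with $\mathcal F^\downarrow\subseteq\mathcal G$, the same holds once $\mathcal G$ is enlarged to all distributions on the box within $W$-distance $\epsilon$ of $\mathcal G$, for any fixed $\epsilon>0$.*

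The lifting theorem of [22] produces ambiguity sets with a single confidence set, and such sets remain tractable in any combination. Among polyhedral types there are no others with this property.

**Corollary 2 (Converse of the Lifting Theorem).** *Assume that P ≠ NP. For a polyhedral type $\mathcal F$, the following statements are equivalent.*

1. *The value $V$ can be computed in polynomial time on $\{\mathcal F\}$-instances.*
2. *We have $\mathcal F=\mathcal F^\downarrow$.*
3. *The type $\mathcal F$ has a representation (3) in which $\mathcal Z$ is a single polytope.*

Symmetry about zero, unimodality about zero and positive lower bounds on second moments are not preserved under contractions. By Theorem 3, each of them leads to NP-hard problems. In the next three examples we can say exactly what is lost.

**Example 1 (Marginal Median).** Let $\mathcal F$ contain the distributions on $[-1,1]$ with median zero. Then $\mathcal F^\downarrow$ consists of the laws on $[-1,1]$ with

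$$\mathbb E[X]_+\le\tfrac12\quad\text{and}\quad\mathbb E[-X]_+\le\tfrac12 .$$

These convex moment bounds hold on $\mathcal F$ and hence on $\mathcal F^\downarrow$. Conversely, if they hold, let $Y$ equal $\operatorname{sign}X$ with probability $|X|$ and zero otherwise. Then $\mathcal L(Y)\in\mathcal F$ and $\mathbb E[Y\mid X]=X$.

If $\mathcal C=[-1,1]^n$ and the $T_j$ are the coordinates, then we can apply this randomization to all coordinates at once. It preserves the support and the mean, and it does not decrease the expected loss. Thus $U=V$ for marginal medians on the cube, although the nesting condition fails. On general polytopes, marginal medians are NP-hard, since the point mass at $1/2$ lies in $\mathcal F^\downarrow\setminus\mathcal F$.

**Example 2 (Quantile Bounds).** Fix rationals $0=\theta_0<\theta_1<\dots<\theta_m=1$ and $-\rho\le r_1<\dots<r_m=\rho$. Let $\mathcal F(r)$ contain the distributions on $[-\rho,\rho]$ with $\mathbb P[Y\le r_k]\ge\theta_k$ for all $k\in[m]$. Its stochastically largest member $Y^\star$ has mass $\theta_k-\theta_{k-1}$ at $r_k$. Define

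$$\bar r_k=\frac1{1-\theta_k}\sum_{i>k}(\theta_i-\theta_{i-1})\,r_i\qquad(k<m),$$

which is the conditional value-at-risk of $Y^\star$ at level $\theta_k$. For $r'\ge r$, the $(\mathcal F(r),\mathcal F(r'))$-problem is solvable in polynomial time if $r_k'\ge\bar r_k$ for all $k<m$, and it is NP-hard otherwise.

This follows from Theorem 3 and a classical maximal inequality (see [5]). A quantile is at most the corresponding conditional value-at-risk, which cannot increase under contractions. Hence $\mathbb P[X\le\bar r_k]\ge\theta_k$ on $\mathcal F(r)^\downarrow$. Conversely, for $\theta<\theta_k$ we can contract the top $1-\theta$ of the mass of $Y^\star$ to its mean. This creates an atom of mass greater than $1-\theta_k$, whose location tends to $\bar r_k$ as $\theta\uparrow\theta_k$.

**Example 3 (Wasserstein Balls).** Let $\mathcal F_r$ contain the distributions on a box within Euclidean 2-Wasserstein distance $r$ of $\mathcal L(Z)$. Assume that the box contains $Z$ and $Z+re_1$ almost surely, and let $\sigma^2=\mathbb E\|Z-\mathbb EZ\|_2^2$. The $(\mathcal F_r,\mathcal F_{r'})$-problem is NP-hard if $r\le r'<\sqrt{r^2+\sigma^2}$, and it is solvable in polynomial time if $r'>\sqrt{r^2+\sigma^2}$.

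Indeed, if $X=\mathbb E[Y\mid X]$ and $\mathbb E\|Y-Z\|_2^2\le r^2$, then orthogonality gives

$$\mathbb E\|X-Z\|_2^2=\mathbb E\big\|\mathbb E[Y-Z\mid X]\big\|_2^2+\mathbb E\big\|\mathbb E[Z\mid X]-Z\big\|_2^2\le r^2+\sigma^2 .$$

The point mass at $\mathbb EZ+re_1$ lies in $\mathcal F_r^\downarrow$ and attains this distance. Theorem 3 now applies because the two Wasserstein metrics are uniformly equivalent on a box.

## 4 Approximation Thresholds

We call an instance *centered* if $0\in\mathcal C$, $b=0$, the maps $T_j$ are linear and all intercepts $c_l$ are nonnegative. The reduction in Theorem 2 preserves this property (Lemma 3). A lower bound on the ratio $U/V$ for a single centered instance therefore gives an inapproximability result for centered instances.

**Example 4 (One Confidence Level).** Fix a rational $\theta\in(0,1)$, and let $\mathcal F$ contain the distributions on $[-1,1]$ with $\mathbb P[Y\le0]\ge1-\theta$. On centered instances, discarding all probability bounds increases the value by a factor of at most $1/\theta$. To see this, mix a distribution of the relaxed problem with the point mass at zero, using the weights $\theta$ and $1-\theta$. On the other hand, the instance with $\mathcal C=[0,\theta]$, $T_1z=z$ and loss $z$ has $V=\theta^2$ and $U=\theta$. By Theorem 2, every factor below $1/\theta$ is NP-hard to achieve. In the worst case, one cannot improve on ignoring the confidence sets.

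A whole chain of confidence sets for each linear form is far more useful. Fix a rational $p>1$. For $\rho\in\mathbb N$, let $\mathcal F_{p,\rho}$ contain the distributions on $[-\rho,\rho]$ with

$$\mathbb P[Y>t]\le t^{-p}\qquad\forall t\ge1 .$$

Let $\Gamma_p=\{\mathcal F_{p,\rho}:\rho\in\mathbb N\}$, where $\rho$ is encoded in binary. Define

$$\gamma_p=\min_{0<\alpha<1}\ \Big\{\alpha+(1-\alpha)\Big(\frac{p-1}{p}\cdot\frac{\ln(1/\alpha)}{1-\alpha}\Big)^{p}\Big\}. \tag{5}$$

**Theorem 4 (Power-Law Tails).** *The following statements hold for centered $\Gamma_p$-instances.*

1. *We have $V\le U\le V/\gamma_p$.*
2. *For every fixed $\epsilon>0$, a linear program of polynomial size yields a value $B$ with $V\le B\le(1+\epsilon)V/\gamma_p$.*
3. *For every fixed $\kappa\in[1,1/\gamma_p)$, it is NP-hard to compute a value $B$ with $V\le B\le\kappa V$.*

Evaluating (5) gives $1/\gamma_2\approx1.353$, $1/\gamma_3\approx1.186$ and $1/\gamma_4\approx1.127$. The upper bound is proved by multiplying the random vector by one independent random factor in $[0,1]$. This single factor restores all tail bounds simultaneously, and its mean is $\gamma_p$.

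## Appendix A: Proofs

We use Strassen's theorem [20] in the following form. If $\nu$ and $\mu$ are distributions on $\mathbb R^d$ with $\mathbb E_\nu f\le\mathbb E_\mu f$ for all convex $f:\mathbb R^d\to\mathbb R$, then there are $X\sim\nu$ and $Y\sim\mu$ with $\mathbb E[Y\mid X]=X$. By monotone convergence, it suffices to test convex piecewise affine functions. The next lemma is a standard consequence.

**Lemma 1.** *Let $\mathcal F$ be a type. Then $\nu\in\mathcal F^\downarrow$ if and only if $\mathbb E_\nu f\le\sup_{\mu\in\mathcal F}\mathbb E_\mu f$ for all convex piecewise affine $f$.*

**Proof.** Necessity is Jensen's inequality. For sufficiency, testing the $\infty$-distance to the box of $\mathcal F$ shows that $\nu$ is supported on this box. The function $(\mu,f)\mapsto\mathbb E_\mu f-\mathbb E_\nu f$ is affine and continuous in each argument, and $\mathcal F$ is compact and convex. The minimax theorem [19] gives

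$$\max_{\mu\in\mathcal F}\ \inf_f\ (\mathbb E_\mu f-\mathbb E_\nu f)=\inf_f\ \max_{\mu\in\mathcal F}\ (\mathbb E_\mu f-\mathbb E_\nu f)\ge0 .$$

Now apply Strassen's theorem to a maximizer on the left. $\square$

**Proof of Theorem 1.** We first show that $U(M,x)\ge V(M^\downarrow,x)$. Let $\mathcal L(\tilde z)\in\mathcal P(M^\downarrow)\subseteq\mathcal P^0$, and fix $j\in[J]$. Drawing $Y$ from a suitable conditional law given $T_j\tilde z$, we obtain $\mathcal L(Y)\in\mathcal F_j$ and $\mathbb E[Y\mid\tilde z]=T_j\tilde z$. Let $T_j^+$ be a right inverse of the linear part of $T_j$, and set

$$\tilde z'=\tilde z+T_j^+(Y-T_j\tilde z).$$

Then $T_j\tilde z'=Y$ and $\mathbb E[\tilde z'\mid\tilde z]=\tilde z$. Thus $\mathcal L(\tilde z')\in\mathcal P^j$, and Jensen's inequality gives $\mathbb E[v(x_j,\tilde z)]\le\mathbb E[v(x_j,\tilde z')]$ for all $x_j$. The claim follows because $v(x,z)\le\sum_jv(x_j,z)$ whenever $\sum_jx_j=x$. The argument also shows that every $\mathcal P^j$ is nonempty.

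For the reverse inequality, let $\mathcal S_j$, $j=0,\dots,J$, be the closure of the set of vectors

$$(m_l,\tau_l)_{l\in[L]}=\big(\mathbb E[\tilde\theta_l\tilde z],\ \mathbb E[\tilde\theta_l]\big)_{l\in[L]}, \tag{6}$$

where $\mathcal L(\tilde z)\in\mathcal P^j$ and $\tilde\theta$ is any random vector in the unit simplex that is defined jointly with $\tilde z$. The set $\mathcal S_j$ is convex, and its support function is $\sigma_j(x)=\sup_{\mathbb P\in\mathcal P^j}\mathbb E_{\mathbb P}[v(x,\tilde z)]$.

The function $U(M,\cdot)$ is the infimal convolution of the $\sigma_j$. It is convex and lies between the finite functions $V(M^\downarrow,\cdot)$ and $\sigma_0$, so it is continuous. The conjugate of an infimal convolution is the sum of the conjugates [17, Theorem 16.4]. Hence $U(M,\cdot)$ is the support function of $\bigcap_j\mathcal S_j$.

Take $(m_l,\tau_l)_l$ in this intersection. Membership in $\mathcal S_0$ implies that $\tau$ is a probability vector, $m_l\in\tau_l\mathcal C$ and $\sum_lAm_l=b$. Let $\mathbb P$ place mass $\tau_l$ at $m_l/\tau_l$ whenever $\tau_l>0$. Then $\mathbb P\in\mathcal P^0$. For a convex piecewise affine $f$, write $f(T_jz)=\max_k\{g_k^\top z+h_k\}$. We have

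$$\mathbb E_{\mathbb P}[f(T_j\tilde z)]=\sum_l\max_k\{g_k^\top m_l+h_k\tau_l\}.$$

At a vector of the form (6), the right-hand side is at most $\sum_l\mathbb E[\tilde\theta_lf(T_j\tilde z)]\le\sup_{\mu\in\mathcal F_j}\mathbb E_\mu f$. By continuity, this last bound holds on all of $\mathcal S_j$. Lemma 1 now gives $\mathbb P\in\mathcal P(M^\downarrow)$. Therefore

$$\sum_l(a_l^\top m_l+c_l\tau_l)\le\mathbb E_{\mathbb P}[v(x,\tilde z)]\le V(M^\downarrow,x).\qquad\square$$

**Proof of Observation 1.** Suppose that $X=\mathbb E[\tilde y\mid X]$, where $(\tilde y,\tilde u)$ is as in (3). Then $\mathbb E[(\tilde y,\tilde u)\mid X]$ lies in $\operatorname{conv}\mathcal Z$, has first component $X$ and has the same mean as $(\tilde y,\tilde u)$. Conversely, a random point of $\operatorname{conv}\mathcal Z$ is the conditional mean of a random vertex, drawn according to barycentric coordinates in a fixed triangulation. Since the vertices belong to $\mathcal Z$, the first claim follows.

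We may draw the auxiliary vector of each type conditionally on $T_j\tilde z$. Hence $\mathcal P(M^\downarrow)$ is the projection of the set of all distributions on a polytope $\{\zeta:D\zeta\le e\}$ that satisfy mean constraints $\mathbb E[\hat A\tilde\zeta]=\hat b$. These data have polynomial size. After padding the $a_l$ with zeros, $V(M^\downarrow,x)$ equals

$$\max\Big\{\sum_l(a_l^\top m_l+c_l\tau_l):\ Dm_l\le\tau_le,\ \ \tau\ge0,\ \ \sum_l\tau_l=1,\ \ \sum_l\hat Am_l=\hat b\Big\}. \tag{7}$$

Indeed, a distribution gives a solution of (7) with the same value if we take the probabilities and first moments of the events on which each piece is the first maximal one. A solution of (7) gives a distribution with atoms $m_l/\tau_l$ and at least the same value. This program is dual to the one in [22, Theorem 1]. $\square$

The proof of Theorem 2 requires three auxiliary results. The first uses systematic sampling to turn a conditional expectation into an average of finitely many terms.

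**Lemma 2.** *Fix $d,\rho\in\mathbb N$ and $\delta>0$. The following holds for all sufficiently large $q$. If $Y\in[-\rho,\rho]^d$ and $\mathbb E[Y\mid X]=X$, then on an extended probability space there are $Y_1,\dots,Y_q$, each with law $\mathcal L(Y)$, such that*

$$\Big\|\frac1q\sum_{k=1}^qY_k-X\Big\|_\infty\le\delta\quad\text{a.s.}$$

**Proof.** Partition the box into $N$ cells of $\infty$-diameter at most $\delta/2$, and let $q\ge2N\rho/\delta$. We work conditionally on $X$. Let $\pi_i$ be the probability that $Y$ lies in cell $i$. For cells with $\pi_i>0$, let $y_i$ be the mean of $Y$ on that event, so that $X=\sum_i\pi_iy_i$.

Cut $[0,1)$ into consecutive half-open intervals of lengths $\pi_i$, and draw $\omega$ uniformly from $[0,1)$. If $\omega+k/q$ modulo one lies in interval $i$, draw $Y_k$ from the law of $Y$ conditioned on cell $i$. Each $Y_k$ then has the correct law. The number $q_i$ of indices $k$ assigned to cell $i$ satisfies $|q_i-q\pi_i|\le1$, and each such $Y_k$ is within $\delta/2$ of $y_i$. The error is therefore at most $\delta/2+N\rho/q\le\delta$. $\square$

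The second result reduces from the following problem.

> **LABEL COVER.**
> **Instance.** A bipartite graph with vertex classes $I,I'$ and edge set $E\neq\emptyset$, and a map $\pi_e:[R]\to[R]$ for every $e\in E$.
> **Goal.** Find a labeling $\ell:I\cup I'\to[R]$ that satisfies as many edges as possible. The edge $e=(i,i')$ is satisfied if $\pi_e(\ell(i))=\ell(i')$.

The PCP theorem [1] and parallel repetition [16] imply the following. For every $\eta>0$, there are a constant $R$ and a polynomial-time map from 3-CNF formulas $\varphi$ to Label Cover instances with $R$ labels. If $\varphi$ is satisfiable, then some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$-fraction of the edges.

**Lemma 3.** *Fix a model $M$ and a rational $\delta>0$. From $\varphi$ one can construct in polynomial time a model $M_\varphi$ with a random vector $\tilde\zeta$ that extends $\tilde z$. Its support $\mathcal C_\varphi$ projects into $\mathcal C$, and its mean constraints are those of $M$. For each $j\in[J]$, it has constraints $\mathcal L(T_{j\iota}\tilde\zeta)\in\mathcal F_j$, where $\iota$ ranges over a finite set with probability weights $w_\iota$. Moreover:*

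*(a) $\mathcal P(M)\subseteq\Pi_{\tilde z}\mathcal P(M_\varphi)$ and $\mathcal P(M^\downarrow)\subseteq\Pi_{\tilde z}\mathcal P(M_\varphi^\downarrow)$.*

*(b) $\big\|\sum_\iota w_\iota T_{j\iota}\zeta-T_jz\big\|_\infty\le\delta$ for all $\zeta\in\mathcal C_\varphi$ and all $j$.*

*(c) If $\varphi$ is satisfiable, then $\mathcal P(M^\downarrow)\subseteq\Pi_{\tilde z}\mathcal P(M_\varphi)$.*

*(d) If $\varphi$ is unsatisfiable, then $\sum_\iota w_\iota\|T_{j\iota}\zeta-T_jz\|_\infty\le2\delta$ for all $\zeta\in\mathcal C_\varphi$ and all $j$.*

*(e) If $(M,x)$ is centered, then so is $(M_\varphi,x)$.*

**Proof.** Let $d=\max_jd_j$ and $\rho=\max_j\rho_j$. Choose $q$ so that Lemma 2 applies in each dimension $d_j$. Construct the Label Cover instance for $\eta=\delta^2/(d\rho^2)$. The numbers $q$ and $R$ do not depend on $\varphi$.

Introduce variables $\lambda_{ir}$ for $i\in I\cup I'$ and $r\in[R]$, subject to

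$$\lambda\ge0,\qquad\sum_r\lambda_{ir}\le1\quad\forall i\in I\cup I',\qquad\lambda_{i'r'}=\sum_{r:\,\pi_e(r)=r'}\lambda_{ir}\quad\forall e=(i,i')\in E,\ r'\in[R]. \tag{8}$$

We test by linear programming whether (8) has a solution $\lambda^0$ with $\sum_r\lambda^0_{ir}=1$ for all $i$. The indicator vector of a labeling that satisfies all edges is such a solution. If none exists, then $\varphi$ is unsatisfiable, and $M_\varphi=M$ has all the required properties. Assume from now on that $\lambda^0$ exists.

Introduce vectors $\xi_{jirk}\in\mathbb R^{d_j}$ for $j\in[J]$, $i\in I$, $r\in[R]$ and $k\in[q]$, subject to

$$\|\xi_{jirk}\|_\infty\le\rho\lambda_{ir},\qquad\Big\|\frac1q\sum_{r,k}\xi_{jirk}-T_jz\Big\|_\infty\le\delta . \tag{9}$$

Let $\mathcal C_\varphi$ be the polytope of all $\zeta=(z,\lambda,\xi)$ that satisfy $z\in\mathcal C$, (8) and (9). For every pair $\iota=(i,\sigma)$ with $i\in I$ and $\sigma:[R]\to[q]$, define

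$$T_{j\iota}\zeta=\sum_{r\in[R]}\xi_{j,i,r,\sigma(r)},\qquad w_\iota=\frac{\deg(i)}{|E|\,q^R}.$$

These maps are linear and surjective. The model has polynomial size because $q^R$ is a constant. Property (e) is immediate.

For (a), set $\lambda=\lambda^0$ and $\xi_{jirk}=\lambda^0_{ir}T_j\tilde z$. Since $\|T_j\tilde z\|_\infty\le\rho$ almost surely, (9) holds, and $T_{j\iota}\tilde\zeta=T_j\tilde z$ for all $\iota$.

For (b), fix $i$. The average of $T_{j,(i,\sigma)}\zeta$ over $\sigma$ is $\bar\xi_{ji}=\frac1q\sum_{r,k}\xi_{jirk}$, which is within $\delta$ of $T_jz$ by (9). Averaging over $i$ gives the claim.

For (c), let $\ell$ satisfy all edges, and let $\lambda$ be its indicator vector. Let $\mathcal L(\tilde z)\in\mathcal P(M^\downarrow)$. For each $j$, Lemma 2 provides $Y_{j1},\dots,Y_{jq}$ with laws in $\mathcal F_j$ whose average is within $\delta$ of $T_j\tilde z$ almost surely. Set $\xi_{jirk}=\lambda_{ir}Y_{jk}$. Then (9) holds, and

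$$T_{j,(i,\sigma)}\tilde\zeta=Y_{j,\sigma(\ell(i))}$$

has its law in $\mathcal F_j$.

For (d), fix $\zeta\in\mathcal C_\varphi$. Label the vertices independently, giving vertex $i$ the label $r$ with probability at least $\lambda_{ir}$. By (8), the edge $e=(i,i')$ is satisfied with probability at least

$$\sum_r\lambda_{ir}\lambda_{i',\pi_e(r)}\ge\sum_r\lambda_{ir}^2 .$$

No labeling satisfies more than an $\eta$-fraction of the edges, and thus

$$\sum_{i\in I}\frac{\deg(i)}{|E|}\sum_r\lambda_{ir}^2\le\eta .$$

For fixed $i$ and uniformly random $\sigma$, the summands $\xi_{j,i,r,\sigma(r)}$ are independent and have Euclidean norms at most $\sqrt d\,\rho\lambda_{ir}$. Adding their variances yields

$$\sum_{\iota=(i,\sigma)}w_\iota\|T_{j\iota}\zeta-\bar\xi_{ji}\|_2^2\le d\rho^2\eta=\delta^2 .$$

Property (d) now follows from the Cauchy–Schwarz inequality and $\|\bar\xi_{ji}-T_jz\|_\infty\le\delta$. $\square$

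For the third result, let $V_\delta(M,x)$ be the worst-case expected loss over

$$\mathcal P_\delta(M)=\big\{\mathbb P\in\mathcal P^0:\ W(\mathcal L(T_j\tilde z),\mathcal F_j)\le\delta\ \ \forall j\in[J]\big\}.$$

**Lemma 4.** *We have $V_\delta(M,x)\downarrow V(M,x)$ as $\delta\downarrow0$.*

**Proof.** Fix $w>V(M,x)$. The sets $\{\mathbb P\in\mathcal P_\delta(M):\mathbb E_{\mathbb P}[v(x,\tilde z)]\ge w\}$ are compact and shrink as $\delta\downarrow0$. Their intersection is empty because the types are closed. Hence one of them is empty. $\square$

**Proof of Theorem 2.** By Lemma 4, we can choose a rational $\delta>0$ with

$$V_{2\delta}(M,x)\le V(M,x)+\epsilon\quad\text{and}\quad V_\delta(M^\downarrow,x)\le V(M^\downarrow,x)+\epsilon .$$

Let $M_\varphi$ be the model from Lemma 3. By (a), its ambiguity set is nonempty, so Theorem 1 applies to both $M$ and $M_\varphi$. The two lower bounds in assertion 1 follow from (a), and assertion 2 follows from (c).

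For the upper bound in assertion 1, let $\mathcal L(\tilde\zeta)\in\mathcal P(M_\varphi^\downarrow)$. Every convex piecewise affine $f$ satisfies

$$\mathbb E\Big[f\Big(\sum_\iota w_\iota T_{j\iota}\tilde\zeta\Big)\Big]\le\sum_\iota w_\iota\,\mathbb E[f(T_{j\iota}\tilde\zeta)]\le\sup_{\mu\in\mathcal F_j}\mathbb E_\mu f .$$

By Lemma 1, the law of $\sum_\iota w_\iota T_{j\iota}\tilde\zeta$ lies in $\mathcal F_j^\downarrow$. Property (b) then gives $\mathcal L(\tilde z)\in\mathcal P_\delta(M^\downarrow)$, as required.

For assertion 3, let $\varphi$ be unsatisfiable and $\mathcal L(\tilde\zeta)\in\mathcal P(M_\varphi)$. Taking expectations in (d), we find for each $j$ an index $\iota$ with $\mathbb E\|T_{j\iota}\tilde\zeta-T_j\tilde z\|_\infty\le2\delta$. Since $\mathcal L(T_{j\iota}\tilde\zeta)\in\mathcal F_j$, we conclude that $\mathcal L(\tilde z)\in\mathcal P_{2\delta}(M)$. $\square$

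**Proof of Corollary 1.** Choose a rational $w$ with $U(M,x)-\epsilon<w<U(M,x)$. If $\varphi$ is satisfiable, then $B(M_\varphi,x)\ge V(M_\varphi,x)>w$. Suppose that $B(M_\varphi,x)\le w$ for all unsatisfiable $\varphi$. Then unsatisfiability lies in P under the first hypothesis on $B$, and in NP under the second. Both contradict the respective assumption. Hence some unsatisfiable $\varphi$ has $B(M_\varphi,x)>w$, and $M'=M_\varphi$ has the stated properties by Theorem 2. $\square$

**Proof of Theorem 3.** Let $\mathcal K$ be the common box. For assertion 1, take $\nu\in\mathcal F^\downarrow\setminus\mathcal G$. Differences of rational convex piecewise affine functions are dense in $C(\mathcal K)$ by the lattice version of the Stone–Weierstrass theorem. Thus every $\mu\in\mathcal G$ is distinguished from $\nu$ by a rational convex piecewise affine function. Since $\mathcal G$ is compact, there is a finite vector $f=(f_1,\dots,f_m)$ of such functions with

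$$\Delta=\min_{\mu\in\mathcal G}\|\mathbb E_\mu f-\mathbb E_\nu f\|_1>0 .$$

Choose a rational vector $g$ with $\|g-\mathbb E_\nu f\|_1\le\Delta/4$. Let $N$ be an integer that bounds all $|g_i|$ and all $|f_i|$ on $\mathcal K$. Consider the model $M$ with $z=(y,u,s)$, the support

$$y\in\mathcal K,\qquad f_i(y)\le u_i\le N,\qquad0\le s_i\le2N\qquad\forall i\in[m],$$

the mean constraint $\mathbb E[\tilde u-\tilde s]=g$ and the constraint $\mathcal L(\tilde y)\in\mathcal F$. Let the loss be $\sum_i(f_i(y)-2s_i-g_i)$, which has the form (C3).

For any law $\mu$ of $\tilde y$ on $\mathcal K$, the smallest feasible value of $\mathbb E[\tilde s_i]$ is $[\mathbb E_\mu f_i-g_i]_+$. It is attained by a constant $\tilde s_i$ together with a suitable convex combination $\tilde u_i$ of $f_i(\tilde y)$ and $N$. The largest expected loss for this law is therefore $-\|\mathbb E_\mu f-g\|_1$. It follows that $\mathcal P(M)\ne\emptyset$ and

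$$V(M^\downarrow,x)\ge-\Delta/4,\qquad V(M[\mathcal G],x)\le-3\Delta/4 .$$

By Lemma 4, choose $\delta$ with $V_{2\delta}(M[\mathcal G],x)\le-\Delta/2$, and apply Lemma 3 to $M$. By (a), $\mathcal P(M_\varphi)$ is nonempty. If $\varphi$ is satisfiable, then (c) gives $V(M_\varphi,x)\ge-\Delta/4$. Property (d) concerns only the support and the maps, so it applies equally to $M_\varphi[\mathcal G]$. If $\varphi$ is unsatisfiable, the last paragraph of the proof of Theorem 2 therefore gives $V(M_\varphi[\mathcal G],x)\le-\Delta/2$. Any rationals $w_1<w_2$ between $-\Delta/2$ and $-\Delta/4$ now prove assertion 1.

For assertion 2, the value $B=V(M^\downarrow,x)$ is a valid output, and Observation 1 settles the polyhedral case. In general, Lemma 1 shows that $\mathcal F^\downarrow$ is the intersection of the closed sets $\{\mu\text{ on }\mathcal K:\mathbb E_\mu f\le g\}$, where $f$ is rational, convex and piecewise affine and $g\ge\sup_{\mu\in\mathcal F}\mathbb E_\mu f$ is rational. The distributions on $\mathcal K$ at distance at least $\epsilon$ from $\mathcal F^\downarrow$ form a compact set. Hence finitely many of these constraints exclude all of them.

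These constraints define a type $\mathcal H$ that contains $\mathcal F$ and lies within distance $\epsilon$ of $\mathcal G$. Introducing bounded variables $u_i\ge f_i(y)$ with means $g_i$ represents $\mathcal H$ in the form (3) with a single polytope. By Observation 1, $\mathcal H=\mathcal H^\downarrow$, and $B=V(M[\mathcal H],x)$ is the value of a linear program of polynomial size. $\square$

**Proof of Corollary 2.** Statement 1 implies statement 2 by Theorem 3 with $\mathcal G=\mathcal F$. Observation 1 shows that statements 2 and 3 are equivalent and imply statement 1. $\square$

**Proof of Theorem 4.** Write

$$\beta(\alpha)=\frac{p-1}{p}\cdot\frac{\ln(1/\alpha)}{1-\alpha},\qquad\psi(\alpha)=\alpha+(1-\alpha)\beta(\alpha)^p .$$

We have $\psi(\alpha)\to\infty$ as $\alpha\downarrow0$. As $\alpha\uparrow1$, we have $\beta(\alpha)\to(p-1)/p$, so $\psi(\alpha)$ tends to one from below. Hence $\psi$ has a minimizer $\alpha\in(0,1)$ with $\psi(\alpha)<1$. Fix this minimizer and put $\beta=\beta(\alpha)$. Then $s_0<\beta<1$, where $s_0=(p-1)/p$. Define

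$$h(s)=(p-1)\beta^{p-1}\Big(\frac1s-\beta\Big).$$

Differentiation gives $\psi'(\alpha)=1-h(\alpha)$, and thus $h(\alpha)=1$.

*Assertion 1.* The function $h$ is positive and decreasing on $(0,1]$. There is therefore a random variable $S\in[\alpha,1]$ with $\mathbb P[S>s]=\min\{1,h(s)\}$ for $0<s<1$. Using $\ln(1/\alpha)=\frac{p}{p-1}(1-\alpha)\beta$, we obtain

$$\mathbb E[S]=\alpha+\int_\alpha^1h(s)\,\mathrm ds=\alpha+(1-\alpha)\beta^p=\gamma_p .$$

Suppose that $\mathcal L(\tilde z)\in\mathcal P^0$ and that for all $j$,

$$|T_j\tilde z|\le\rho_j\ \text{ a.s.},\qquad\mathbb E[T_j\tilde z-s]_+\le\frac{s^{1-p}}{p-1}\quad\forall s\ge s_0 . \tag{10}$$

Take $S$ independent of $\tilde z$. We claim that $\mathcal L(S\tilde z)\in\mathcal P(M)$. The support constraints and the mean constraints hold because the instance is centered. For the tails, we majorize a probability by a hinge function, as in [14]. Let $t\ge1$ and $y\in\mathbb R$. The probability $\mathbb P[Sy>t]$ is zero if $y\le t$, and it is at most $h(t/y)$ otherwise. In both cases,

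$$\mathbb P[Sy>t]\le\frac{(p-1)\beta^{p-1}}{t}\,[y-\beta t]_+ .$$

Applying (10) with $s=\beta t$ gives

$$\mathbb P[T_j(S\tilde z)>t]\le\frac{\beta^{p-1}}{t}(\beta t)^{1-p}=t^{-p},$$

which proves the claim. Since all $c_l\ge0$, we have $v(x,Sz)\ge S\,v(x,z)$. Therefore

$$V(M,x)\ge\gamma_p\,\mathbb E[v(x,\tilde z)]. \tag{11}$$

Integrating the tail bound shows that the moment bounds in (10) hold on $\mathcal F_{p,\rho_j}$. By Lemma 1 they hold on $\mathcal F_{p,\rho_j}^\downarrow$, so (11) applies to every distribution in $\mathcal P(M^\downarrow)$. This set contains the point mass at zero, and assertion 1 follows from Theorem 1.

*Assertion 2.* We may assume that $\epsilon$ is rational. Let $s_k=s_0(1+\epsilon)^k$ for $k=0,\dots,m$, where $m$ is the first index with $s_m\ge\max_j\rho_j$. Choose rationals $g_k$ between $s_k^{1-p}/(p-1)$ and $1+\epsilon$ times this number. Let $B$ be the worst-case expected loss over all distributions in $\mathcal P^0$ with

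$$|T_j\tilde z|\le\rho_j\ \text{ a.s.}\quad\text{and}\quad\mathbb E[T_j\tilde z-s_k]_+\le g_k\qquad\forall j,k .$$

After lifting, this is a linear program (7) of polynomial size, and $B\ge V$. By monotonicity in $s$, each feasible $\tilde z$ satisfies

$$\mathbb E[T_j\tilde z-s]_+\le(1+\epsilon)^p\,\frac{s^{1-p}}{p-1}\qquad\forall s\ge s_0 .$$

Hence $\tilde z/(1+\epsilon)$ has its law in $\mathcal P^0$ and satisfies (10). Since $v(x,z/(1+\epsilon))\ge v(x,z)/(1+\epsilon)$, inequality (11) yields $V\ge\gamma_pB/(1+\epsilon)$.

*Assertion 3.* By Theorem 2 and Lemma 3(e), it suffices to construct centered instances with $U\ge1$ and $V\le\gamma_p+o(1)$.

Let $\omega$ be uniform on $[\alpha,1]$ and put $X=1/(\beta\omega)$. Let $Z$ satisfy $\mathbb P[Z>t]=t^{-p}$ for $t\ge1$. By the definition of $\beta$, both variables have mean $p/(p-1)$. The density $f_X$ is proportional to $y^{-2}$ on $[1/\beta,1/(\alpha\beta)]\subset(1,\infty)$ and vanishes elsewhere. The density $f_Z$ equals $py^{-p-1}$ on $[1,\infty)$. Since $f_X/f_Z$ increases on the support of $X$, the set $\{f_X>f_Z\}$ is a bounded interval.

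We now use the crossing argument of [12]. Let $f$ be convex and piecewise affine, and let $\bar f$ be the affine function that agrees with $f$ at the endpoints of this interval. Then $(f-\bar f)(f_Z-f_X)\ge0$ everywhere. Integration gives $\mathbb E f(X)\le\mathbb E f(Z)$. By Strassen's theorem, we may assume that $\mathbb E[Z\mid X]=X$.

For $L\ge2$, split the range of $X$ into $L$ equiprobable intervals. Let $y_l'\ge1$ be the conditional mean of $\min\{Z,L\}$ given that $X$ lies in interval $l$, and choose a rational $y_l\in[y_l'-1/L,\,y_l']$. On this event, set

$$X_L=y_l,\qquad Y_L=\frac{y_l}{y_l'}\min\{Z,L\}.$$

Then $\mathcal L(Y_L)\in\mathcal F_{p,L}$ and $\mathbb E[Y_L\mid X_L]=X_L$, so that $\mathcal L(X_L)\in\mathcal F_{p,L}^\downarrow$. Moreover,

$$\mathbb E|X_L-X|\le\frac1L+\mathbb E[Z-L]_++\frac1{\alpha\beta L}\ \longrightarrow\ 0 .$$

The distribution function of $X$ is continuous. Hence the uniform distance $\epsilon_L$ between the distribution functions of $X_L$ and $X$ tends to zero.

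Consider the centered instance with $\mathcal C=[0,1]^L$, no mean constraints, the loss $\max_lz_l$, and

$$T_jz=\sum_{l\in[L]}y_{l+j}\,z_l,\qquad\mathcal F_j=\mathcal F_{p,L}\qquad(j\in[L]),$$

where indices are read modulo $L$. If $\tilde z$ is uniform on the $L$ unit vectors, then every $T_j\tilde z$ has the law of $X_L$. Theorem 1 gives $U\ge1$.

Now let $\mathcal L(\tilde z)\in\mathcal P(M)$, and put $Q=\max_l\tilde z_l\in[0,1]$. If $l^\star$ is a maximizing index, then $T_j\tilde z\ge y_{l^\star+j}\,Q$. Averaging the tail bounds at $t=1/\beta>1$ over $j$ yields $\mathbb P[QX_L>1/\beta]\le\beta^p$, where $X_L$ is taken independent of $Q$. Replacing $X_L$ by $X$ changes this probability by at most $\epsilon_L$. Thus

$$\frac{\mathbb E[Q]-\alpha}{1-\alpha}\le\frac{\mathbb E[Q-\alpha]_+}{1-\alpha}=\mathbb P[\omega<Q]=\mathbb P[QX>1/\beta]\le\beta^p+\epsilon_L .$$

We conclude that $V\le\alpha+(1-\alpha)\beta^p+\epsilon_L=\gamma_p+\epsilon_L$, which completes the proof. $\square$
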